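# Sufficient Depth for Reward Machine Inference Without Cycle Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reward machine and its labeling function can be inferred from an agent's policy by solving a satisfiability problem whose constraints come from pairs of state trajectories. Shehab, Aspeel and Ozay proved that trajectories of length at most $|\mathcal S|u_{\max}^2$ suffice, where $\mathcal S$ is the state space and $u_{\max}$ bounds the number of nodes. Their proof synchronizes two machines and removes cycles in the resulting product. This note gives a shorter, direct proof based on an idea of Hopcroft and Karp: every constraint follows from the short ones by transitivity of equality. The argument also lowers the depth to $|\mathcal S|(2u_{\max}-1)$. An example shows that this is optimal up to an additive term $|\mathcal S|$.

## 1 Introduction

An agent carrying out a task in several stages must remember which stage it has reached. A reward machine stores this information in the node of a finite automaton. An observer cannot see the node, but can still learn about it: if the agent acts differently in the same state after two histories, those histories lead to different nodes.

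Shehab, Aspeel and Ozay [1] turn such pairs of histories into a Boolean satisfiability (SAT) problem for the machine and its labeling function. There are infinitely many pairs, so the histories must be cut off at some depth. The main theorem of [1], its Proposition 1, says that nothing is lost by cutting at depth $|\mathcal S|u_{\max}^2$.

Earlier bounds of this kind fall into two groups. The first counts combinations of an environment state with one node from each of two machines, which gives a product of the three sizes. It includes [1], the same depth for known labels [2], and related length bounds in reinforcement learning [3, 4]. The second group concerns equivalence of automata with outputs, where the sizes add. It includes Moore's bound on distinguishing experiments [5] and the test of Hopcroft and Karp [6], which skips any pair of states whose equivalence follows from earlier pairs by transitivity (see [7, 8]).

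This note moves the theorem of [1] into the second group. The counting technique is Hopcroft and Karp's, and we prove the few lines of it that we need. Our contribution is to observe that it applies directly to the SAT constraints, although a candidate machine has no outputs. The resulting proof needs no synchronized machine, no cycles and no argument by contradiction, and it gives a stronger bound.

**Notation:** We write $|X|$ for the size of a set, $\Delta(X)$ for the distributions on it, and $\sqcup$ for disjoint union. A sequence $\tau$ has length $|\tau|$, and $\tau s$ is $\tau$ with $s$ appended.

## 2 Preliminaries

### 2.1 Markov decision processes and reward machines

An *MDP model* consists of finite sets $\mathcal S$ of states and $\mathcal A$ of actions, a kernel $\mathcal P:\mathcal S\times\mathcal A\to\Delta(\mathcal S)$, an initial distribution $\mu_0$ and a discount factor $\gamma$. Call $s'$ a *successor* of $s$ if $\mathcal P(s'|s,a)>0$ for some $a$. A *trajectory* is a nonempty finite sequence of states that starts in the support of $\mu_0$ and moves to a successor at each step.

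A *labeled reward machine model* consists of a finite node set $\mathcal U$, an initial node $u_I$, a finite set $\mathrm{AP}$ of propositions, a transition function $\delta_{\mathbf u}:\mathcal U\times\mathrm{AP}\to\mathcal U$ and a labeling $L:\mathcal S\to\mathrm{AP}$. On reading a state $s$ at node $u$, it moves to $\delta_{\mathbf u}(u,L(s))$. A *labeled reward machine* also pays a reward $\delta_{\mathbf r}(u,L(s))$ for this move.

### 2.2 Product MDP

Running the machine along the MDP gives the product MDP on $\mathcal S\times\mathcal U$. Let $u(\tau)$ be the node reached from $u_I$ by reading the trajectory $\tau$. The product state reached by $\tau$ is
$$
x(\tau)=\big(\text{last state of }\tau,\ u(\tau)\big).
$$
The agent follows the policy $\pi_{\mathrm{Prod}}$ on accessible product states that maximizes
$$
J(\pi)=\mathbb E^\pi\sum_{t\ge0}\gamma^t\big(r_t+\lambda\,\mathcal H(\pi(\cdot|z_t))\big).
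$$
Here $z_t$ and $r_t$ are the product state and reward at time $t$, $\mathcal H$ is entropy, and $\lambda>0$. Optimality plays a role only in the example of Section 5.

## 3 Problem Statement

### 3.1 History Policy

The learner observes the *history policy*, which gives the agent's action distribution at the end of each trajectory:
$$
\pi_{\mathrm h}(\tau)=\pi_{\mathrm{Prod}}(\cdot\,|\,x(\tau)). \tag{1}
$$
In [1] this is written $\pi_{\mathrm h}(\cdot|s,\tau)$, where $\tau$ leads up to the current state $s$. We take $s$ to be the last state of $\tau$, as in [2] and in the algorithm and experiments of [1]. Section 4.3 covers the looser readings that the definition in [1] permits.

### 3.2 Formal problem statement

Let the true machine have $n\le u_{\max}$ nodes. A *candidate* is a labeled reward machine model with a node set $\hat{\mathcal U}$ of size $m\le u_{\max}$, and with its own propositions, transition function $\hat\delta_{\mathbf u}$ and labeling $\hat L$. We write $\hat u(\tau)$ for the node it reaches, and
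$$
y(\tau)=\big(\text{last state of }\tau,\ \hat u(\tau)\big)
$$
for its product state. We ask two questions.

- **(P1)** Which depth guarantees that a candidate consistent with $\pi_{\mathrm h}$ up to that depth is consistent with it at every depth?
- **(P2)** Can that depth be lowered?

## 4 Methodology

### 4.1 Learning a Labeled Reward Machine

We use only one property of the machines.

**Lemma 1.** *If $x(\tau)=x(\tau')$ and $\tau s$ is a trajectory, then $\tau's$ is a trajectory and $x(\tau s)=x(\tau's)$. The same holds for $y$.*

*Proof.* The two trajectories end in the same state, so they have the same successors. They also reach the same node, so reading $s$ takes them to the same node. ∎

A *negative example* is a pair of trajectories $\tau,\tau'$ with the same last state and $\pi_{\mathrm h}(\tau)\ne\pi_{\mathrm h}(\tau')$. The SAT problem of [1] requires $\hat u(\tau)\ne\hat u(\tau')$ for each negative example whose members have length at most $l$. Its Boolean variables are the tables of $\hat\delta_{\mathbf u}$ and $\hat L$. We state it in terms of these functions, with the requirement in contrapositive form.

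**Problem 1 ($\mathrm{SAT}_l$).** Fix $m$ and the number of propositions. Find a candidate such that
$$
y(\tau)=y(\tau')\ \Longrightarrow\ \pi_{\mathrm h}(\tau)=\pi_{\mathrm h}(\tau')
\qquad\text{whenever }|\tau|,|\tau'|\le l. \tag{2}
$$
The candidate must give the first state the first proposition (anchoring). Optionally, it must satisfy $\hat\delta_{\mathbf u}(i,p)=j\Rightarrow\hat\delta_{\mathbf u}(j,p)=j$ for all $i,j,p$ (non-stuttering).

Only (2) depends on $l$. The following result answers (P1).

> **Proposition 1 (Sufficient Depth).** Let $d=|\mathcal S|(n+m-1)$. The problems $\mathrm{SAT}_l$ with $l\ge d$ all have the same set of solutions.

Since
$$
d\le|\mathcal S|(2u_{\max}-1)\le|\mathcal S|u_{\max}^2=l^*,
$$
it follows that $\mathrm{SAT}_{l^*}$ is satisfiable if and only if $\mathrm{SAT}_l$ is satisfiable for all $l>l^*$. This is the statement of [1, Proposition 1]. We also recover the equality of solution sets, which the proof in [1] establishes.

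### 4.2 Proof of Proposition 1

Raising $l$ only adds constraints. So we fix a solution of $\mathrm{SAT}_d$ and show that it satisfies (2) for trajectories of every length.

Let $G_l$ be the undirected bipartite graph on $(\mathcal S\times\mathcal U)\sqcup(\mathcal S\times\hat{\mathcal U})$ that joins $x(\tau)$ to $y(\tau)$ for each trajectory with $|\tau|\le l$. The graph $G_0$ has $|\mathcal S|(n+m)$ components. Every $G_l$ has at least $|\mathcal S|$, because no edge changes the MDP state. The number of components can therefore drop at most $d$ times. Fix $l\le d$ such that $G_l$ and $G_{l+1}$ have the same components.

*First, $x(\tau)$ and $y(\tau)$ are connected in $G_l$ for every trajectory $\tau$.* By the choice of $l$, it is enough to connect them in $G_{l+1}$. We use induction on length. A trajectory of length one gives an edge of $G_{l+1}$. For a trajectory $\tau s$, the induction hypothesis gives a path from $x(\tau)$ to $y(\tau)$ in $G_l$, that is, a chain
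$$
x(\tau)=x(\tau_1),\quad y(\tau_1)=y(\tau_2),\quad x(\tau_2)=x(\tau_3),\quad\dots,\quad y(\tau_r)=y(\tau)
$$
with all $|\tau_i|\le l$. Append $s$ to every trajectory in the chain. By Lemma 1 the equalities persist, and they connect $x(\tau s)$ to $y(\tau s)$ in $G_{l+1}$.

*Second, suppose $y(\tau)=y(\tau')$.* Both $x(\tau)$ and $x(\tau')$ are connected to this vertex in $G_l$, and hence to each other. So there is a chain
$$
x(\tau)=x(\sigma_1),\quad y(\sigma_1)=y(\sigma_2),\quad\dots,\quad x(\sigma_q)=x(\tau')
$$
with all $|\sigma_i|\le l\le d$. Each $x$-equality preserves $\pi_{\mathrm h}$ by (1). Each $y$-equality involves only the $\sigma_i$, so it preserves $\pi_{\mathrm h}$ because the candidate solves $\mathrm{SAT}_d$. Hence $\pi_{\mathrm h}(\tau)=\pi_{\mathrm h}(\tau')$. ∎

### 4.3 Extension to Other Domains of the History Policy

The definition in [1] can also be read as allowing $\pi_{\mathrm h}(\cdot|s,\tau)=\pi_{\mathrm{Prod}}(\cdot|s,u(\tau))$ for other states $s$, such as every $s$ for which $(s,u(\tau))$ is accessible. The members of a negative example may then end in different states. One may also count every nonempty state sequence as a trajectory, which leaves Lemma 1 intact. Counting edges instead of components gives the theorem of [1] under all these readings.

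> **Observation 1.** Suppose only that $x(\tau)$ and $x(\tau')$ determine whether $\{\tau,\tau'\}$ is a negative example. A candidate that separates the negative examples of length at most $|\mathcal S|nm\le l^*$ separates all of them.

*Proof.* There are at most $|\mathcal S|nm$ possible edges, so $G_l=G_{l+1}$ for some $l\le|\mathcal S|nm$. Trajectories of length one give edges of $G_{l+1}$. If $\tau$ gives the same edge as some $\sigma$ with $|\sigma|\le l$, then $\tau s$ gives the same edge as $\sigma s$ by Lemma 1, and this edge lies in $G_{l+1}=G_l$. By induction, every trajectory has the same $x$ and $y$ as one of length at most $l$. Replacing both members of a negative example in this way gives a short negative example with the same two candidate nodes. Those nodes are therefore distinct. ∎

This is the count of triples used in [1], with the induction of Section 4.2 in place of cycle removal.

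## 5 Example

To answer (P2), we show that $d$ cannot be replaced by $d-1$ in Proposition 1. The example works for all $|\mathcal S|=k\ge2$ and $n\ge2$, with $m=n-1$ and without the optional constraint. It is built on a standard extremal word for the periodicity theorem of Fine and Wilf [9].

**The task.** A robot patrols states $1,\dots,k$, starting at $1$, with actions `go` and `wait` and discount $\gamma\in(0,1)$. At $s<k$, both actions lead to $s+1$. At $k$, `go` leads to $1$ and `wait` stays at $k$. State $1$ has one label, and all other states share a second label.

Let $c(\tau)$ be the number of visits to state $1$. The true machine stores $c(\tau)$ modulo $n$, and the candidate stores it modulo $n-1$. The policy $\pi$ is uniform at states $s<k$. At $(k,u)$ it waits with probability $p_u$, where $p_{n-1}=1/3$ and $p_u=1/2$ otherwise.

**The policy is optimal.** We choose rewards by potential shaping [10, 11]. Put
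$$
V(k,u)=-\frac{\lambda\log p_u}{1-\gamma},\qquad V(s,u)=\lambda\log2+\gamma V(s+1,u)\quad(s<k).
$$
Let the machine pay
$$
\lambda\log(1-p_u)+V(k,u)-\gamma V\big(1,(u+1)\bmod n\big)
$$
on reading state $1$ at node $u$, and zero otherwise. Every transition then satisfies
$$
r_t=\lambda\log\pi(a_t|z_t)+V(z_t)-\gamma V(z_{t+1}).
$$
The terms in $V$ telescope, so any policy $\pi'$ has
$$
J(\pi')=V(z_0)-\lambda\,\mathbb E^{\pi'}\sum_{t\ge0}\gamma^t\,\mathrm{KL}\big(\pi'(\cdot|z_t)\,\|\,\pi(\cdot|z_t)\big).
$$
The Kullback–Leibler divergence is nonnegative and vanishes only for equal distributions. Hence $\pi_{\mathrm{Prod}}=\pi$.

**Depth $d=k(2n-2)$ is needed.** Negative examples occur only at state $k$. A trajectory ending there has length at least $k\,c(\tau)$, with equality if it never stays at $k$.

Below depth $d$, such trajectories have $1\le c\le2n-3$. In this range only $c=n-1$ has waiting probability $1/3$, and only $c=n-1$ is divisible by $n-1$. So the candidate solves $\mathrm{SAT}_{d-1}$.

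At depth $d$, the count $c=2n-2$ appears, with waiting probability $1/2$. It forms a negative example with $c=n-1$, and the candidate sends both to the same node. So the candidate does not solve $\mathrm{SAT}_d$.

## 6 Discussion and conclusion

The proof in [1] builds a synchronized machine and its product with the MDP, and defines cycles in that product. It then deletes cycles from both members of a supposed counterexample, and checks that the result is still a counterexample. Section 4.2 replaces these steps with a count of connected components and an induction that appends one state.

The bound improves because constraint (2) asserts an equality. A long trajectory can be linked to short ones through a chain, so it need not be matched by a single short trajectory in both machines at once. For $|\mathcal S|,u_{\max}\ge2$ and the convention of Section 3.1, the worst-case depth at which the solution set stops changing lies between $|\mathcal S|(2u_{\max}-2)$ and $|\mathcal S|(2u_{\max}-1)$. For the patrol task of [1], with 16 states and four nodes, the guarantee falls from 256 to 112.

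That task was solved at depth 9 in [1], so typical instances may need far less. The example of Section 5 forces the robot through every state between informative observations. It would be useful to know which properties of an MDP allow the factor $|\mathcal S|$ to be reduced.
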